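\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,geometry,hyperref}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\bA}{\mathbb A}
\newcommand{\bB}{\mathbb B}
\newcommand{\bC}{\mathbb C}
\newcommand{\bD}{\mathbb D}
\newcommand{\bI}{\mathbb I}
\newcommand{\bR}{\mathbb R}
\newcommand{\bS}{\mathbb S}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{Optimal Design of Responsive Structures\\ with Voids and without Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existence theorems for optimal responsive structures use a filter or a perimeter penalty, and replace voids by a weak material. We remove both devices for linearly elastic structures made of a structural material, a responsive material and void, under a single load and with moduli independent of the stimulus. We determine all limits of designs of bounded compliance. In the limit the compatibility equation disappears, and only equilibrium and one energy inequality remain. This gives an exact relaxation of every continuous function of the stimulated and unstimulated compliances. A relaxed optimal design exists precisely when some minimizing sequence has bounded compliance. For fixed supports and a nonzero spontaneous strain, this always holds for the blocking load and workpiece objectives, while the work of actuation is unbounded. The relaxed problem is explicit when the two moduli are ordered and only the volume of responsive material is constrained. For equal moduli and a uniform applied stress we then find the optimal blocking load in closed form. It scales like the square root of the responsive volume fraction, whereas that of void-free designs is at most linear.
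\end{abstract}

\section{Introduction}

An actuator can now be printed as a single body that combines a responsive material, a passive structural material and holes. How these three should be arranged is a question of topology optimization, and it has been studied numerically since the work of Rodrigues and Fernandes~\cite{RF} and Sigmund~\cite{Sig}. The usual measures of performance are the work of actuation, the blocking load, and the force exerted on an elastic workpiece.

Akerson, Bourdin and Bhattacharya~\cite{ABB} expressed all three through the compliances of the stimulated and unstimulated states. They proved that a continuous function of these compliances, if bounded below, has a minimizer once the problem is modified by a SIMP interpolation and a density filter~\cite{Bou}. Voids are given a positive residual stiffness~\cite[Theorems 3.1 and 6.1]{ABB}. Shabani, Bhattacharya and Bourdin~\cite{SBB} treat a related problem with a perimeter penalty. They too replace voids by a weak material, and leave aside the limit of vanishing stiffness. In both works the optimum depends on the regularization, and the original problem remains unsolved.

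The alternative to regularization is relaxation. It is well understood for minimum compliance, where the objective is an energy and the problem can be written in terms of stresses alone~\cite{KS,ABFJ,All}. The objectives of an actuator are not energies. The standard relaxation of such objectives needs non-degenerate phases, and involves their $G$-closure, which is unknown in general~\cite{All}. More is known for one passive material mixed with void. Milton, Briane and Harutyunyan~\cite{MBH} introduced thin walls that transmit a chosen stress and yield to others. Milton and Camar-Eddine~\cite{MC} used them to find all pairs of average stress and average strain. They proposed guiding a stress field with such materials, and formulated a relaxed design problem without addressing existence. A recent preprint~\cite[Problem 8]{Bog} describes the whole $G$-closure of one isotropic material and void. These results involve neither a second solid nor a spontaneous strain.

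In this work, we treat the problem of~\cite{ABB} with voids, and use no filter, interpolation or residual stiffness. The two materials may be anisotropic and need not be ordered, and both volume constraints are kept. We assume that the moduli do not depend on the stimulus, as~\cite{ABB} does in its computations, though not in its existence theorems. We show that a limit of designs is described by the volume fractions, the stress carried by each material, and one number. Apart from the volume constraints, these are restricted only by equilibrium and one energy inequality. Existence of relaxed optimal designs for the blocking load and the workpiece follows, and an example shows that classical ones need not exist.

The thin walls, and the use of a foam in place of void during homogenization, come from~\cite{MBH,MC}. To pass from these local constructions to a whole structure, we prove that after a small perturbation an equilibrated stress field is determined, up to one constant, by its pointwise direction. The remaining steps adapt the blow-up method~\cite{FM} and the optimal bounds for ordered materials and two-well energies~\cite{Ave,AK,Koh,AL}.

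Section~\ref{sec:back} collects the tools we need. Section~\ref{sec:main} formulates the design problem, proves the relaxation and existence theorem, and computes the relaxed energy for ordered materials. Section~\ref{sec:obj} applies the theorem to the three objectives. Section~\ref{sec:ex} solves an example in closed form, and Section~\ref{sec:con} lists what remains open.

\section{Background: Complementary energy and homogenization}\label{sec:back}

Let $\Omega\subset\bR^n$, $n\ge2$, be a bounded connected Lipschitz domain of volume $V$. We write $\bS$ for the symmetric $n\times n$ matrices, $a\odot\nu=(a\otimes\nu+\nu\otimes a)/2$, and $\eps(v)$ for the linearized strain. A traction $f\in L^2(\partial_f\Omega;\bR^n)$ acts on $\partial_f\Omega=\partial\Omega\setminus\partial_u\Omega$. Set
\[
\mathcal U_0:=\{v\in W^{1,2}(\Omega;\bR^n): v=0\text{ on }\partial_u\Omega\},\qquad \ell(v):=\int_{\partial_f\Omega}f\cdot v\,ds .
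\]
We assume that $\ell\not\equiv0$ on $\mathcal U_0$. Either $\partial_u\Omega$ has positive surface measure, or it is empty, $f$ is balanced, and displacements are taken modulo rigid motions. The statically admissible stresses form the closed affine space
\[
\Sigma:=\Big\{\sigma\in L^2(\Omega;\bS):\int_\Omega\sigma\cdot\eps(v)\,dx=\ell(v)\quad\forall v\in\mathcal U_0\Big\}.
\]
Its elements are divergence free, and $0\notin\Sigma$. Let $\Sigma_0$ be the same space with $\ell=0$.

We call the inverse of an elastic modulus a \emph{flexibility}. For a bounded and uniformly positive flexibility field $\bA$, let $\sigma_\bA$ be the minimizer of $\int_\Omega\bA\sigma\cdot\sigma\,dx$ over $\Sigma$, and let $c_\bA$ be the minimum. These are the elastic stress and the compliance under the load $f$. We say that flexibilities $H$-converge when the moduli do. Let $Y=(-\frac12,\frac12)^n$, and let $\avg\cdot$ be the average over $Y$. The following facts hold for uniformly bounded and uniformly positive sequences~\cite[Chapters 1 and 2]{All}.

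\begin{itemize}
\item[(H1)] Convergence a.e.\ implies $H$-convergence. If $\bA_k$ $H$-converges to $\bA$, then $\sigma_{\bA_k}\wto\sigma_\bA$ in $L^2$ and $c_{\bA_k}\to c_\bA$. $H$-convergence is compact, metrizable and local, so constructions on disjoint open sets that fill $\Omega$ up to a null set can be combined.
\item[(H2)] If $\bA$ is $Y$-periodic, then $\bA(kx)$ $H$-converges to a constant $\bA^\#$. Here $\bA^\#T\cdot T$ is the minimum of $\avg{\bA\tau\cdot\tau}$ over periodic divergence-free $\tau$ of mean $T$. Dually, $(\bA^\#)^{-1}\xi\cdot\xi$ is the minimum of $\avg{\bA^{-1}(\xi+\eps(v))\cdot(\xi+\eps(v))}$ over periodic $v$.
\item[(H3)] Layering $\bA'$ and $\bA''$ in proportions $p$ and $1-p$ with normal $\nu$ gives the quadratic form
\[
T\mapsto\min\{p\,\bA'\tau'\cdot\tau'+(1-p)\bA''\tau''\cdot\tau'' :\ p\tau'+(1-p)\tau''=T,\ (\tau'-\tau'')\nu=0\}.
\]
An iterated laminate is an $H$-limit of mixtures of its constituents, whose characteristic functions converge weakly to the volume fractions.
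\end{itemize}

We also use two elementary constructions.

\begin{itemize}
\item[(S1)] \emph{For open sets $\omega\Subset O$ and $T\in\bS$, there is a divergence-free $s_T\in C_c^\infty(O;\bS)$ with $s_T=T$ on $\omega$ and $|s_T|\le C(\omega,O)|T|$.}

By the spectral theorem it suffices to treat $T=a\otimes a$ with $|a|=1$. Take a unit vector $b\perp a$, a cutoff $\zeta\in C_c^\infty(O)$ equal to $1$ on $\omega$, and $\varphi=\zeta\,(x\cdot b)^2/2$. Then set $s_T=\partial_b^2\varphi\,a\otimes a-2\partial_a\partial_b\varphi\,a\odot b+\partial_a^2\varphi\,b\otimes b$.

\item[(S2)] \emph{Let $w\in L^2_{loc}(\bR^n;\bS)$ be divergence free, periodic with respect to some lattice, and of mean zero. For every measurable $E\subset\Omega$, $\dist(1_Ew(k\,\cdot),\Sigma_0)\to0$ as $k\to\infty$.}

We have $\dist(\tau,\Sigma_0)=\sup\{\int\tau\cdot\eps(v):v\in\mathcal U_0,\ \norm{\eps(v)}_{L^2}\le1\}$. For $\zeta\in C^\infty_c(\Omega)$, the integral $\int\zeta w(kx)\cdot\eps(v)=-\int w(kx)\nabla\zeta\cdot v$ tends to zero uniformly in such $v$, by the theorems of Korn and Rellich. Moreover, $\norm{(1_E-\zeta)w(k\,\cdot)}_{L^2}$ tends to a fixed multiple of $\norm{1_E-\zeta}_{L^2}$, which can be made small.
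\end{itemize}

\section{Optimizing responsive structures with true voids}\label{sec:main}

\subsection{Materials}

The structural and responsive materials have constant, symmetric, positive definite moduli $\bC_s$ and $\bC_r$, and flexibilities $\bA_s$ and $\bA_r$. Under a stimulus $S\in[0,1]$, the stress in the responsive material is $\bC_r(\eps(u)-\eps^*(S))$. The spontaneous strain $\eps^*(S)$ belongs to $L^2(\Omega;\bS)$, and $\eps^*(0)=0$. A displacement $u_0\in W^{1,2}(\Omega;\bR^n)$ is imposed on $\partial_u\Omega$, with $u_0=0$ if that set is empty.

\subsection{Optimal design}

A design is a pair $\Phi=(\chi_s,\chi_r)$ of characteristic functions of disjoint measurable sets. The rest of $\Omega$ is void, and $\chi_0:=1-\chi_s-\chi_r$. Define
\begin{equation}\label{eq:c}
c(\Phi):=\min\Big\{\int_\Omega(\chi_s\bA_s+\chi_r\bA_r)\sigma\cdot\sigma\,dx:\ \sigma\in\Sigma,\ \chi_0\sigma=0\Big\},
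\end{equation}
with $c(\Phi)=+\infty$ if the design cannot carry the load. When $c(\Phi)$ is finite, let $\sigma_\Phi$ be the unique minimizer. Given $\bar V_r,\bar V_0\in(0,V]$, the allowable designs are
\[
\mathcal D:=\Big\{\Phi:\ c(\Phi)<\infty,\ \int_\Omega\chi_r\,dx\le\bar V_r,\ \int_\Omega(\chi_s+\chi_r)\,dx\le\bar V_0\Big\}.
\]
A design is \emph{regular} if its void consists of finitely many disjoint closed cubes inside $\Omega$, and its responsive region is the solid part of a finite union of cubes. Let $\mathcal D_{reg}$ be the set of regular designs in $\mathcal D$.

The solid part of a regular design is a connected Lipschitz domain. The equilibrium displacement $u$ under the stimulus $S$ is therefore classical, and the compliance is $\mathcal C(\Phi,S)=\ell(u)$. Let $\sigma^S$ be the stress of $u$. On the solid, $\sigma_\Phi$ is the stress of some $w\in\mathcal U_0$, and $\int\sigma^S\cdot\eps(w)=\ell(w)=c(\Phi)$. Testing $\sigma_\Phi\in\Sigma$ with $u-u_0$ then gives
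\begin{equation}\label{eq:recip}
\mathcal C(\Phi,S)=c(\Phi)+\ell(u_0)+\int_\Omega\sigma_\Phi\cdot\big(\chi_r\eps^*(S)-\eps(u_0)\big)\,dx .
\end{equation}
We take~\eqref{eq:recip} as the definition of the compliance on all of $\mathcal D$. The integral is $O(c(\Phi)^{1/2})$, so the compliances of a sequence of designs are bounded if and only if $c$ is bounded. The design problem is
\begin{equation}\label{eq:P}
\inf_{\Phi\in\mathcal D}\ \mathcal O(\Phi):=\bar{\mathcal O}\big(\mathcal C(\Phi,S_1),\mathcal C(\Phi,S_2)\big).
\end{equation}

\subsection{Reformulation in terms of stresses}

We record where each material lies and which stress it carries through
\[
z(\Phi):=(\chi_s,\chi_r,\chi_s\sigma_\Phi,\chi_r\sigma_\Phi),
\]
and write $z=(\theta_s,\theta_r,m_s,m_r)$ for weak limits of such fields.

A \emph{cell} is a $Y$-periodic design $(\chi_s,\chi_r)$ together with a $Y$-periodic divergence-free field $\tau\in L^2_{loc}(\bR^n;\bS)$. Its \emph{moments}, \emph{energy} and \emph{leakage} are, respectively,
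\[
\avg{(\chi_s,\chi_r,\chi_s\tau,\chi_r\tau)},\qquad \avg{(\chi_s\bA_s+\chi_r\bA_r)\tau\cdot\tau},\qquad\avg{\chi_0|\tau|^2}.
\]
For $z\in\bR^2\times\bS^2$, let $\psi(z)\in[0,\infty]$ be the infimum of the lower limit of the energies, over all sequences of cells whose moments tend to $z$ and whose leakages tend to zero. By a diagonal argument, $\psi$ is lower semicontinuous. Set $\Psi(z):=\int_\Omega\psi(z(x))\,dx$ and
\[
\mathcal Z:=\Big\{z\in L^2:\ \Psi(z)<\infty,\ \ m_s+m_r\in\Sigma,\ \ \int_\Omega\theta_r\le\bar V_r,\ \ \int_\Omega(\theta_s+\theta_r)\le\bar V_0\Big\}.
\]
Finiteness of $\Psi$ implies $\theta_s,\theta_r\ge0$ and $\theta_s+\theta_r\le1$. The \emph{relaxed designs} and their compliances are
\begin{gather}
\mathcal D^*:=\{(z,c)\in\mathcal Z\times\bR:\ c\ge\Psi(z)\},\\
\mathcal C(z,c,S):=c+\ell(u_0)+\int_\Omega\big(m_r\cdot\eps^*(S)-(m_s+m_r)\cdot\eps(u_0)\big)\,dx .\label{eq:relC}
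\end{gather}
Let $\mathcal O(z,c):=\bar{\mathcal O}(\mathcal C(z,c,S_1),\mathcal C(z,c,S_2))$. The stress $m_s+m_r$ is now a free design variable: it is not required to come from a displacement.

\subsection{Existence of solutions}

\begin{theorem}\label{thm:main}
In the setting above, the following hold.
\begin{enumerate}
\item[(i)] Every sequence $\Phi_k\in\mathcal D$ with $c(\Phi_k)$ bounded has a subsequence such that
\begin{equation}\label{eq:conv}
z(\Phi_k)\wto z\ \text{ in }L^2(\Omega),\qquad c(\Phi_k)\to c
\end{equation}
for some $(z,c)\in\mathcal D^*$. Then $\mathcal C(\Phi_k,S)\to\mathcal C(z,c,S)$ for every $S$.
\item[(ii)] Every $(z,c)\in\mathcal D^*$ is the limit, in the sense of~\eqref{eq:conv}, of designs in $\mathcal D_{reg}$.
\item[(iii)] Let $\bar{\mathcal O}$ be real valued and continuous on the set of compliance pairs of $\mathcal D^*$. Then
\[
\inf_{\mathcal D_{reg}}\mathcal O=\inf_{\mathcal D}\mathcal O=\inf_{\mathcal D^*}\mathcal O .
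\]
The last infimum is attained if and only if~\eqref{eq:P} has a minimizing sequence with bounded compliances.
\end{enumerate}
\end{theorem}

The proof uses six lemmas. The first four show that holes can force a structure to carry any admissible stress. The last two identify $\Psi$ as the least energy of trial stresses.

Let $\mathcal L$ be the set of all limits~\eqref{eq:conv} of regular designs, with no volume constraint. A bound on $c(\Phi)$ confines $z(\Phi)$ to a ball of $L^2$, on which the weak topology is metrizable. Hence \emph{$\mathcal L$ is sequentially closed} under this convergence. For a set $R\subset\Omega$, a solid fraction $\varrho$ and a stress $\sigma$, put
\[
Z(R,\varrho,\sigma):=(1_{\Omega\setminus R}\,\varrho,\ 1_R\,\varrho,\ 1_{\Omega\setminus R}\,\sigma,\ 1_R\,\sigma).
\]

We first introduce foams of the two materials. For $0<t<1$, let $H_t=t\overline Y$. Subtracting a rigid motion and using Korn's inequality, we can extend any $v\in W^{1,2}(Y\setminus H_t;\bR^n)$ to $Y$ so that
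\begin{equation}\label{eq:ext}
\int_{H_t}|\eps(v)|^2\,dx\le K\int_{Y\setminus H_t}\bC_i\eps(v)\cdot\eps(v)\,dx,\qquad i\in\{s,r\},
\end{equation}
with $K=K(t)$. This inequality is invariant under dilations. Let $\bC_i^{t,\eta}$ be the homogenized modulus of the medium equal to $\bC_i$ in $Y\setminus H_t$ and to $\eta\bI$ in $H_t$. Let $\bC_i^t$ be given by the same cell formula for strains, with $\eta=0$. By~\eqref{eq:ext},
\begin{equation}\label{eq:eta}
\bC_i^t\le\bC_i^{t,\eta}\le(1+K\eta)\bC_i^t ,
\end{equation}
so $\bC_i^t$ is positive definite. Let $\bA_i^t$ be its inverse, and $\bA_i^0=\bA_i$. Then
\begin{equation}\label{eq:foam}
\bC_i^t\le(1-t^n)\bC_i,\qquad\qquad \bA_i^t\le\Lambda(t)\bA_i\quad\text{for }t<\tfrac12,\quad \Lambda(t):=1+Ct^n .
\end{equation}
The first bound comes from the test field $v=0$. The second comes from testing (H2) with $T-s_T(x/t)$ and letting $\eta\to0$, where $s_T$ is given by (S1) for $Y\Subset2Y$.

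A \emph{porous design} is a measurable set $R\subset\Omega$ together with a measurable function $t:\Omega\to[0,1)$ taking finitely many values. Its flexibility field is $\bA_r^{t(x)}$ on $R$ and $\bA_s^{t(x)}$ elsewhere. Its solid fraction is $\varrho=1-t^n$.

\begin{lemma}\label{lem:foam}
If $(R,t)$ is a porous design with flexibility $\bA$, then $(Z(R,\varrho,\sigma_\bA),c_\bA)\in\mathcal L$.
\end{lemma}

\begin{proof}
We approximate $(1_R,t)$ a.e., keeping its values in a fixed finite set, and use (H1) and the closedness of $\mathcal L$. We may thus assume that $1_R$ and $t$ are constant on the cubes of a grid, and vanish on the cubes whose closure is not in $\Omega$. Subdivide the grid into cubes of side $h$, and remove from each the concentric cube of side $th$ wherever $t>0$. This gives a regular design $\Phi_h$, whose solid has characteristic function converging weakly to $\varrho$. Write $\sigma_h=\sigma_{\Phi_h}$ and $c_h=c(\Phi_h)$.

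Let $\sigma_h^\eta$ and $c_h^\eta$ be the stress and compliance when the holes are filled with the modulus $\eta\bI$, $0<\eta\le1$. A compliance is the supremum of $2\ell(v)-\int\bC\eps(v)\cdot\eps(v)$ over $\mathcal U_0$, and changing $v$ in the holes does not affect $\ell(v)$. Hence~\eqref{eq:ext} gives $c_h^\eta\le c_h\le(1+K\eta)c_h^\eta$, with $K$ independent of $h$. The case $\eta=1$ shows that $c_h$ is bounded. The field $\sigma_h$ is a competitor of energy $c_h$ for the filled body, so by Pythagoras' theorem
\begin{equation}\label{eq:fill}
\norm{\sigma_h-\sigma_h^\eta}_{L^2}^2\le C(c_h-c_h^\eta)\le C'\eta
\end{equation}
uniformly in $h$. Let $h\to0$ using (H1) and (H2), and then $\eta\to0$ using~\eqref{eq:eta}. We obtain $\sigma_h\wto\sigma_\bA$ and $c_h\to c_\bA$. Since $\sigma_h$ vanishes in the holes, $\chi_r\sigma_h=1_R\sigma_h$ and $\chi_s\sigma_h=1_{\Omega\setminus R}\sigma_h$. The claim follows.
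\end{proof}

Let $\mathcal K$ be the closed convex cone generated by the tensors $b\otimes b$, where $b=a\odot\nu$ and $a,\nu$ are linearly independent. By continuity it contains $b\otimes b$ for all $a$ and $\nu$, and hence the identity $\bI$. The next lemma is a version of the wall construction of~\cite{MBH}. It adds flexibility without changing the volume fractions.

\begin{lemma}\label{lem:wall}
Let $(R,t)$ be a porous design with flexibility $\bA$, and let $\bD:\Omega\to\mathcal K$ be bounded and measurable. Then $(Z(R,\varrho,\sigma_{\bA+\bD}),c_{\bA+\bD})\in\mathcal L$.
\end{lemma}

\begin{proof}
By a.e.\ approximation, we may assume that $1_R$, $t$ and $\bD$ are constant on the intersection of $\Omega$ with each cube of a grid. We may also assume that on each such piece $\bD$ is a finite sum of terms $\beta\,b\otimes b$, with $\beta>0$, $b=a\odot\nu$, and $a,\nu$ independent. Fix a piece, on which $\bA=\bA_i^t$, and put $\bB=\bA_i^{t'}$. By~\eqref{eq:foam}, $\bB^{-1}\to0$ as $t'\to1$.

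We claim that there are iterated laminates of $\bA$ and $\bB$ whose flexibility tends to $\bA+\bD$, and whose fraction of $\bB$ tends to zero, as $t'\to1$. Mixtures of $\bA$ and $\bB$ are porous designs with the same set $R$. The lemma therefore follows from the claim, (H1), (H3), Lemma~\ref{lem:foam} and the closedness of $\mathcal L$.

We add the terms of $\bD$ one at a time. Suppose that laminates $\bA'_{t'}\to\bA'$ have been built. Form a wall material by layering $\bA$ and $\bB$ in equal proportions with normal $a$. Layer this with $\bA'_{t'}$, with normal $\nu$ and wall fraction
\[
\delta:=2\beta\,\bB^{-1}b\cdot b\to0 .
\]
By (H3), the resulting quadratic form at $T$ is the minimum of
\begin{equation}\label{eq:wall}
(1-\delta)\bA'_{t'}\tau_0\cdot\tau_0+\tfrac\delta2\bA\tau_1\cdot\tau_1+\tfrac\delta2\bB\tau_2\cdot\tau_2
\end{equation}
subject to
\[
\tau_1a=\tau_2a,\qquad\tfrac12(\tau_1+\tau_2)\nu=T\nu,\qquad(1-\delta)\tau_0+\tfrac\delta2(\tau_1+\tau_2)=T .
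\]
We show that this minimum tends to $\bA'T\cdot T+\beta(T\cdot b)^2$.

For the upper bound, take $\tau_2=(T\cdot b)\,\bB^{-1}b/(\bB^{-1}b\cdot b)$. The last term of~\eqref{eq:wall} then equals $\beta(T\cdot b)^2$, and $\delta|\tau_2|^2\le2\beta(T\cdot b)^2|\bB^{-1}|\to0$. The first two constraints prescribe $\tau_1a$ and $\tau_1\nu$. These values satisfy $\tau_1a\cdot\nu=\tau_1\nu\cdot a$ because $\tau_2\cdot b=T\cdot b$. Since $a$ and $\nu$ are independent, a symmetric solution exists with $|\tau_1|\le C(|T|+|\tau_2|)$. Thus $\delta|\tau_1|^2\to0$ and $\tau_0\to T$.

For the lower bound, the constraints imply $\tau_2\cdot b=T\cdot b$. By the Cauchy--Schwarz inequality, the last term of~\eqref{eq:wall} is at least $\beta(T\cdot b)^2$. For minimizers, $\delta(|\tau_1|^2+|\tau_2|^2)$ is bounded, so again $\tau_0\to T$. This proves the claim.
\end{proof}

Walls can fix the direction of the stress at each point. They do not always fix its magnitude, which may for instance jump across a surface on which the traction vanishes. The next lemma, proved in Appendix~\ref{ap}, removes this freedom.

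\begin{lemma}\label{lem:rigid}
Let $\omega$ be a bounded connected open set, and let $\sigma\in C^\infty(\omega;\bS)$ be divergence free. There are arbitrarily small $T\in\bS$ with two properties. First, $\sigma+T$ is invertible a.e. Second, every divergence-free $\tau\in L^2(\omega;\bS)$ with $\tau(x)\in\bR\,(\sigma(x)+T)$ a.e.\ is a constant multiple of $\sigma+T$.
\end{lemma}

\begin{lemma}\label{lem:key}
Let $(R,t)$ be a porous design with flexibility $\bA$. For every $\sigma\in\Sigma$ and every $c\ge\int_\Omega\bA\sigma\cdot\sigma\,dx$, we have $(Z(R,\varrho,\sigma),c)\in\mathcal L$.
\end{lemma}

\begin{proof}
Since $\sigma\ne0$, there is $\beta\ge0$ such that $\bA'=\bA+\beta\bI$ satisfies $\int\bA'\sigma\cdot\sigma=c$. In this proof, $\norm\tau^2:=\int_\Omega\bA'\tau\cdot\tau\,dx$.

\emph{Step 1: approximation of $\sigma$.} The $L^2$ projection of a smooth field $g$ onto $\Sigma$ has the form $g-\eps(w)$, with $\dv\eps(w)=\dv g$ in $\Omega$. It is smooth in $\Omega$ by interior elliptic regularity. Hence there are $\sigma_j\in\Sigma\cap C^\infty(\Omega)$ with $\sigma_j\to\sigma$ in $L^2$. Let $\omega_j\Subset\Omega$ be connected open sets increasing to $\Omega$. Adding to $\sigma_j$ a sufficiently small field $s_T$ from (S1), we may assume that $\sigma_j$ has both properties of Lemma~\ref{lem:rigid} on $\omega_j$.

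\emph{Step 2: penalization.} Let $\nu_1,\dots,\nu_n$ be the standard basis and $\nu_0$ its sum. Let $P_l(x)$ be the orthogonal projection of $\bR^n$ onto $(\sigma_j(x)\nu_l)^\perp$, and define
\[
\bD_j(x)\tau\cdot\tau:=1_{\omega_j}(x)\sum_{l=0}^n|P_l(x)\tau\nu_l|^2 .
\]
The field $\bD_j$ is bounded and takes values in $\mathcal K$. Suppose that $x\in\omega_j$ and $\sigma_j(x)$ is invertible. Then $\bD_j(x)\tau\cdot\tau=0$ exactly when every $\nu_l$ is an eigenvector of $\sigma_j(x)^{-1}\tau$, that is, when $\tau\in\bR\sigma_j(x)$. By Step 1,
\[
\Sigma_j:=\Big\{\tau\in\Sigma:\int_\Omega\bD_j\tau\cdot\tau\,dx=0\Big\}=\{\tau\in\Sigma:\ \tau=\lambda\sigma_j\text{ on }\omega_j\text{ for some }\lambda\in\bR\}.
\]
This closed affine space contains $\sigma_j$. Let $\tau_j$ be its element of least norm.

For $M>0$, let $\tau^M$ and $c^M$ be the stress and compliance of $\bA'+M\bD_j$. Then
\[
\norm{\tau^M}^2+M\int_\Omega\bD_j\tau^M\cdot\tau^M\,dx=c^M\le\norm{\tau_j}^2 .
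\]
Any weak limit point of $\tau^M$ as $M\to\infty$ lies in $\Sigma_j$ and has norm at most $\norm{\tau_j}$. Hence $\tau^M\wto\tau_j$ and $c^M\to\norm{\tau_j}^2$. Lemma~\ref{lem:wall} with $\bD=\beta\bI+M\bD_j$, and the closedness of $\mathcal L$, give $(Z(R,\varrho,\tau_j),\norm{\tau_j}^2)\in\mathcal L$.

\emph{Step 3: the limit $j\to\infty$.} We have $\norm{\tau_j}\le\norm{\sigma_j}\to\norm\sigma$, and $\tau_j=\lambda_j\sigma_j$ on $\omega_j$. Since $1_{\omega_j}\sigma_j\to\sigma\neq0$, the numbers $\lambda_j$ are bounded. Any weak limit point of $\tau_j$ therefore has the form $\lambda\sigma$ and lies in $\Sigma$. As $\ell\not\equiv0$, this forces $\lambda=1$. Thus $\tau_j\wto\sigma$ and $\norm{\tau_j}^2\to\norm\sigma^2=c$. We conclude by the closedness of $\mathcal L$.
\end{proof}

We say that designs $(\chi_s^k,\chi_r^k)$ and divergence-free fields $\sigma_k$, bounded in $L^2(\Omega;\bS)$, form a \emph{trial sequence} for $z$ if
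\[
(\chi_s^k,\chi_r^k,\chi_s^k\sigma_k,\chi_r^k\sigma_k)\wto z\quad\text{in }L^2,\qquad\int_\Omega\chi_0^k|\sigma_k|^2\,dx\to0 .
\]
Its energy densities are $e_k:=(\chi_s^k\bA_s+\chi_r^k\bA_r)\sigma_k\cdot\sigma_k$.

\begin{lemma}\label{lem:lower}
Every trial sequence for $z$ satisfies $\Psi(z)\le\liminf_k\int_\Omega e_k\,dx$.
\end{lemma}

\begin{proof}
Pass to a subsequence that realizes the lower limit and along which $(e_k+\chi_0^k|\sigma_k|^2)\,dx$ converges weakly-$*$ to a measure $\mu$ on $\Omega$. Let $\mu'$ be the density of its absolutely continuous part. It suffices to show that $\psi(z(x_0))\le\mu'(x_0)$ for a.e.\ $x_0$. We may assume that $x_0$ is an $L^2$ Lebesgue point of $z$, and that $\mu(Q)/|Q|\to\mu'(x_0)$ as open or closed cubes $Q$ centered at $x_0$ shrink. Put $\bar\sigma=(m_s+m_r)(x_0)$ and fix $\beta\in(0,1)$.

Rescale $x_0+hY$ to $Y$, let $h\to0$, and choose $k=k(h)$ sufficiently large. We obtain designs and divergence-free fields $\sigma^h$ on $Y$ that form a trial sequence for the constant $z(x_0)$. In particular, $\sigma^h\wto\bar\sigma$. Their energies have upper limit at most $\mu'(x_0)$, and
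\[
\limsup_{h\to0}\int_{Y\setminus\beta Y}|\sigma^h|^2\,dy\le C(1-\beta^n)\mu'(x_0).
\]
Fill $Y\setminus\beta Y$ with the structural material. Take $\zeta\in C_c^\infty(Y;[0,1])$ equal to $1$ on $\beta Y$, and extend $\tau^h=\bar\sigma+\zeta(\sigma^h-\bar\sigma)$ periodically. Then $\dv\tau^h=(\sigma^h-\bar\sigma)\nabla\zeta$ tends to zero weakly in $L^2$, and so strongly in $W^{-1,2}$ of the torus. By Korn's inequality on the torus, projecting $\tau^h$ onto the divergence-free fields changes it by $o(1)$ in $L^2(Y)$.

We obtain cells whose leakages tend to zero and whose moments tend to $z_\beta=\beta^nz(x_0)+(1-\beta^n)(1,0,\bar\sigma,0)$. Estimating their energies gives
\[
\psi(z_\beta)\le\mu'(x_0)+C(1-\beta^n)\big(|\bar\sigma|^2+\mu'(x_0)\big).
\]
Let $\beta\to1$ and use the lower semicontinuity of $\psi$.
\end{proof}

\begin{lemma}\label{lem:upper}
Every $z\in\mathcal Z$ has a trial sequence with $\sigma_k\in\Sigma$ and $\limsup_k\int_\Omega e_k\,dx\le\Psi(z)$.
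\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$. Partition $\Omega$ into countably many measurable sets, on each of which $(z,\psi(z))$ stays close to one of its values. Keep finitely many of these sets, and on the rest use the value $(1,0,0,0)$, where $\psi=0$. This gives a function $\tilde z=\sum_l1_{E_l}z_l$, with finitely many terms, such that $\norm{\tilde z-z}_{L^2}\le\delta$ and $\Psi(\tilde z)\le\Psi(z)+\delta$.

For each $l$, choose a cell with moments within $\delta$ of $z_l$, energy at most $\psi(z_l)+\delta$, and leakage at most $\delta$. Call its stress $\tau^l$. On $E_l$, use this cell evaluated at $kx$. This defines designs and fields $\tau_k$ on $\Omega$. As $k\to\infty$, their moments converge weakly in $L^2$, and their energy and leakage densities weakly in $L^1$, to the corresponding cell averages.

The weak limit $\bar\tau=\sum_l1_{E_l}\avg{\tau^l}$ is within $C\sqrt\delta$ of $m_s+m_r\in\Sigma$. By (S2), $\dist(\tau_k-\bar\tau,\Sigma_0)\to0$. The projection $\sigma_k$ of $\tau_k$ onto $\Sigma$ thus satisfies $\limsup_k\norm{\sigma_k-\tau_k}_{L^2}\le C\sqrt\delta$. Since $\limsup_k\norm{\tau_k}_{L^2}$ is bounded independently of $\delta$, a diagonal sequence as $\delta\to0$ has the required properties.
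\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The stresses $\sigma_{\Phi_k}$ are bounded in $L^2$, so~\eqref{eq:conv} holds along a subsequence. Membership of $\Sigma$ and the volume constraints pass to weak limits, and Lemma~\ref{lem:lower} gives $\Psi(z)\le c$. The compliances converge by~\eqref{eq:recip} and~\eqref{eq:relC}.

(ii) Take the trial sequence of Lemma~\ref{lem:upper}, and fix $0<t<\frac12<t'<1$. Consider the porous design with $R_k=\{\chi_r^k=1\}$, with parameter $t$ where $\chi_0^k=0$ and $t'$ where $\chi_0^k=1$. Let $\bA_k$ and $\varrho_k$ be its flexibility and solid fraction. By~\eqref{eq:foam},
\[
\limsup_k\int_\Omega\bA_k\sigma_k\cdot\sigma_k\,dx\le\limsup_k\int_\Omega\big(\Lambda(t)e_k+|\bA_s^{t'}|\,\chi_0^k|\sigma_k|^2\big)\,dx\le\Lambda(t)c .
\]
Lemma~\ref{lem:key} gives $(Z(R_k,\varrho_k,\sigma_k),c_k)\in\mathcal L$ for $c_k=\max\{\Lambda(t)c,\int\bA_k\sigma_k\cdot\sigma_k\}$. Letting $k\to\infty$ and then $t'\to1$, we find
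\[
\Big(\big((1-t^n)\theta_s,\ (1-t^n)\theta_r,\ m_s,\ m_r\big),\ \Lambda(t)c\Big)\in\mathcal L .
\]
This limit satisfies both volume constraints strictly. The regular designs that approach it therefore eventually belong to $\mathcal D_{reg}$. A diagonal sequence as $t\to0$ proves (ii).

(iii) Part (i), applied to a constant sequence, shows that $(z(\Phi),c(\Phi))\in\mathcal D^*$ for every $\Phi\in\mathcal D$. Hence $\inf_{\mathcal D^*}\mathcal O\le\inf_{\mathcal D}\mathcal O\le\inf_{\mathcal D_{reg}}\mathcal O$, and (ii) gives equality. By (i), a minimizing sequence with bounded compliances has a limit point in $\mathcal D^*$, which is a minimizer. Conversely, (ii) turns a minimizer into such a sequence.
\end{proof}

\subsection{The relaxed energy of ordered materials}

Suppose that one material is stiffer than the other. Label them so that $\{1,2\}=\{s,r\}$ and $\bA_1\le\bA_2$. This covers isotropic materials with a common Poisson ratio, as in the examples of~\cite{ABB}. Write $|y|_1^2=\bA_1y\cdot y$, and define a pair of dual norms on $\bS$ by
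\begin{align*}
N(y)&:=\min\Big\{\sum_l|y_l|_1:\ y=\sum_ly_l\text{ (a finite sum)},\ \det y_l=0\Big\},\\
N^\circ(\xi)&:=\max\{\xi\cdot y:\ \det y=0,\ |y|_1=1\}.
\end{align*}
For an isotropic material in the plane with two-dimensional Young's modulus $E$, $N(y)$ is $E^{-1/2}$ times the sum of the absolute values of the eigenvalues of $y$. The proof of the next theorem is the classical combination of a Fourier bound with sequential laminates~\cite{Ave,AK,Koh,AL}, carried out with the mean stress of each phase prescribed.

\begin{theorem}\label{thm:explicit}
Let $\bA_1\le\bA_2$, $\theta_1+\theta_2=1$, $\theta_i\ge0$, $m_i=\theta_i\sigma_i$ and $d=\sigma_2-\sigma_1$. Then
\begin{equation}\label{eq:psi}
\psi(z)=\theta_1\bA_1\sigma_1\cdot\sigma_1+\theta_2\bA_2\sigma_2\cdot\sigma_2+\theta_1\theta_2\big(N(d)^2-|d|_1^2\big),
\end{equation}
while $\psi=+\infty$ if $\theta_i=0$ and $m_i\ne0$ for some $i$. If $\bar V_0=V$, every relaxed design has the same compliances as one with $\theta_s+\theta_r=1$. In that case the relaxed problem is given explicitly by~\eqref{eq:psi}, and its infimum is approached by regular designs whose holes have total volume tending to zero.
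\end{theorem}

\begin{proof}
If $\theta_1\theta_2=0$, the formulas follow from Jensen's inequality and a constant cell. Let $\theta_1\theta_2>0$ and $\sigma=m_1+m_2$. The right side of~\eqref{eq:psi} equals
\begin{equation}\label{eq:psi2}
|\sigma|_1^2+\theta_1\theta_2N(d)^2+\theta_2(\bA_2-\bA_1)\sigma_2\cdot\sigma_2 .
\end{equation}

\emph{Lower bound.} Consider a cell with $\vartheta=\avg{\chi_2}\in(0,1)$, $m=\avg{\chi_2\tau}$ and $\bar\tau=\avg\tau$. Its Fourier coefficients satisfy $\hat\tau(k)k=0$. For $k\ne0$ their real and imaginary parts are singular, so $|\xi\cdot\hat\tau(k)|\le N^\circ(\xi)|\hat\tau(k)|_1$ for all $\xi\in\bS$. By Parseval's identity,
\[
\xi\cdot(m-\vartheta\bar\tau)=\avg{(\chi_2-\vartheta)\,\xi\cdot(\tau-\bar\tau)}\le N^\circ(\xi)\sqrt{\vartheta(1-\vartheta)}\,\avg{|\tau-\bar\tau|_1^2}^{1/2}.
\]
Up to a constant times the leakage, the energy of the cell is $\avg{|\tau|_1^2}+\avg{\chi_2(\bA_2-\bA_1)\tau\cdot\tau}$. By duality and Jensen's inequality, this is at least
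\[
|\bar\tau|_1^2+\frac{N(m-\vartheta\bar\tau)^2}{\vartheta(1-\vartheta)}+\frac{(\bA_2-\bA_1)m\cdot m}{\vartheta}.
\]
Since $m_2-\theta_2\sigma=\theta_1\theta_2d$, this expression tends to~\eqref{eq:psi2} along any sequence in the definition of $\psi(z)$.

\emph{Upper bound.} Write $y=\sigma_2-\sigma=\theta_1d$ as $\sum_{l=1}^Jy_l$, where $y_l\ne0$, $y_l\nu_l=0$ for unit vectors $\nu_l$, and $\sum|y_l|_1=N(y)$. Put $w_l=\theta_1|y_l|_1/(\theta_2N(y))$. If $d=0$, take instead $J=1$, $y_1=0$ and $w_1=\theta_1/\theta_2$. Define $\vartheta_0=1$ and $1/\vartheta_l=1/\vartheta_{l-1}+w_l$, so that $\vartheta_J=\theta_2$. Let $h_l$ be $1$-periodic, equal to $1$ on a fraction $p_l=\vartheta_l/\vartheta_{l-1}$ of its period and to $-p_l/(1-p_l)$ on the rest.

Start with the constant field $\sigma$ and $E_0=\Omega$. At step $l$, add $1_{E_{l-1}}h_l(k_l\,x\cdot\nu_l)\,y_l$, and let $E_l\subset E_{l-1}$ be the set where $h_l=1$. Put material 2 in $E_J$, where the field equals $\sigma_2$, and material 1 elsewhere. Let $k_J,\dots,k_1$ tend to infinity in this order. By (S2), the distance of the field from $\sigma+\Sigma_0$ tends to zero, so projection onto that space gives a trial sequence for the constant $z$. In the limit, step $l$ increases the mean of $|\tau|_1^2$ by
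\[
\vartheta_{l-1}\frac{p_l}{1-p_l}|y_l|_1^2=\frac{|y_l|_1^2}{w_l}.
\]
These increments sum to $\theta_2N(y)^2/\theta_1=\theta_1\theta_2N(d)^2$. The mean energy thus tends to~\eqref{eq:psi2}, and Lemma~\ref{lem:lower} proves~\eqref{eq:psi}.

Finally, filling the void of a cell with structural material has a negligible effect on its energy and stress moments as the leakage tends to zero. Hence $\psi(1-\theta_r,\theta_r,m_s,m_r)\le\psi(\theta_s,\theta_r,m_s,m_r)$. If $\bar V_0=V$, replacing $\theta_s$ by $1-\theta_r$ therefore preserves membership of $\mathcal D^*$, and it does not change~\eqref{eq:relC}. The last assertion follows from Theorem~\ref{thm:main}(ii).
\end{proof}

\section{Objective functions}\label{sec:obj}

Let $u_0=0$, $S_1=0$ and $S_2=1$, and write $\eps^*=\eps^*(1)$. The work of actuation is
\[
\mathcal C(z,c,0)-\mathcal C(z,c,1)=W(z):=-\int_\Omega m_r\cdot\eps^*\,dx .
\]
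Under the load $\alpha f$, the stimulated structure has output displacement $\ell(u)=\alpha c-W$. A workpiece of stiffness $\kappa\in(0,\infty]$ imposes $\ell(u)=-\alpha/\kappa$, and so receives the force
\begin{equation}\label{eq:alpha}
\alpha_\kappa=\frac{W}{c+1/\kappa}.
\end{equation}
The workpiece objective of~\cite{ABB} is $(\kappa\mathcal C(\Phi,1)+1)/(\kappa\mathcal C(\Phi,0)+1)=1-\alpha_\kappa$, and $\alpha_\infty$ is the blocking load. Since $\Sigma$ is closed and $0\notin\Sigma$, $c$ is bounded away from zero. Theorem~\ref{thm:main} therefore applies to all these objectives.

\begin{theorem}\label{thm:obj}
Let $u_0=0$ and $\eps^*\not\equiv0$. For every $\kappa\in(0,\infty]$, a relaxed optimal design exists, and
\begin{equation}\label{eq:max}
\alpha_\kappa^*:=\sup_{\mathcal D}\alpha_\kappa=\sup_{\mathcal D_{reg}}\alpha_\kappa=\max_{z\in\mathcal Z}\frac{W(z)}{\Psi(z)+1/\kappa}\in(0,\infty).
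\end{equation}
The work of actuation is unbounded above on $\mathcal D_{reg}$.
\end{theorem}

\begin{proof}
Choose a ball $\omega\Subset\Omega$ with $T:=\int_\omega\eps^*\,dx\ne0$, and any $\sigma\in\Sigma$. Take the porous design with $R=\omega$ and with a constant $t$ so close to $1$ that both volume constraints hold strictly. Apply Lemma~\ref{lem:key} to $\sigma-ks_T\in\Sigma$. It provides designs in $\mathcal D_{reg}$ whose work tends to $k|T|^2-\int_\omega\sigma\cdot\eps^*$. As $k$ is arbitrary, the work is unbounded. In particular, $\alpha^*_\kappa>0$.

By the Cauchy--Schwarz inequality, every design satisfies
\begin{equation}\label{eq:CS}
W^2\le c\int_\Omega\bC_r\eps^*\cdot\eps^*\,dx ,
\end{equation}
so $\alpha_\kappa\le Cc^{-1/2}$. Hence $c$ is bounded along any maximizing sequence, and Theorem~\ref{thm:main}(iii) gives a maximizer $(z,c)\in\mathcal D^*$. Since $W(z)>0$, optimality forces $c=\Psi(z)$.
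\end{proof}

By~\eqref{eq:max}, $\alpha^*_\kappa$ is the unique $\alpha$ for which
\[
\min_{z\in\mathcal Z}\int_\Omega\big(\alpha\,\psi(z)+m_r\cdot\eps^*\big)\,dx=-\frac\alpha\kappa .
\]
The design of an actuator thus reduces to a one-parameter family of minimum complementary energy problems, with no adjoint state.

\begin{remark}
The force~\eqref{eq:alpha} involves only the stimulated state. If the responsive modulus depends on the stimulus, Theorem~\ref{thm:obj} still gives the largest blocking load and workpiece force, with $\bC_r=\bC_r(1)$.
\end{remark}

\begin{remark}
Give the void the modulus $\eta\bI$, still without a filter. The supremum of $\alpha_\kappa$ over measurable designs that obey the volume constraints then tends to $\alpha_\kappa^*$ as $\eta\to0$. Indeed, the argument for~\eqref{eq:fill}, applied to a fixed regular design, gives the lower bound. For the upper bound, \eqref{eq:CS} bounds $c$ along nearly optimal designs. Hence $\int\chi_0|\sigma|^2\le\eta c\to0$, and Lemma~\ref{lem:lower} places their limit points in $\mathcal D^*$.
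\end{remark}

\section{Example: Blocking load under a uniform stress}\label{sec:ex}

Let $\partial_u\Omega=\emptyset$ and $f=T\nu$, where $T\in\bS\setminus\{0\}$ and $\nu$ is the outer normal. Let $\bA_s=\bA_r=\bA$, let $\eps^*\neq0$ be constant, and take $\bar V_0=V$ and $\bar V_r=\bar\theta V$ with $0<\bar\theta<1$. Put
\[
c_0=\bA T\cdot T,\qquad w=-T\cdot\eps^*,\qquad\gamma(k)=\max\{\eps^*\cdot y:\ yk=0,\ |y|_1=1\}\quad(k\in\bR^n\setminus\{0\}),
\]
and $\bar\gamma=\max_k\gamma(k)=N^\circ(\eps^*)>0$.

\begin{proposition}\label{prop:ex}
In this setting, the optimal blocking load is
\begin{equation}\label{eq:closed}
\alpha^*_\infty=\max_{0\le\vartheta\le\bar\theta}\ \frac{\vartheta w+\sqrt{\vartheta^2w^2+\vartheta(1-\vartheta)\bar\gamma^2c_0}}{2c_0}.
\end{equation}
In particular, $\alpha_\infty^*=\frac{\bar\gamma}{2}\sqrt{\bar\theta/c_0}+O(\bar\theta)$ as $\bar\theta\to0$. Every void-free design, including every filtered SIMP design of~\cite[Theorem 3.1]{ABB}, has blocking load at most $\bar\theta\max\{w,0\}/c_0$. If $\gamma$ is not constant, no design in $\mathcal D$ attains $\alpha_\infty^*$.
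\end{proposition}

\begin{proof}
Let $\Phi\in\mathcal D$, $\vartheta=V^{-1}\int\chi_r$ and $g=1_\Omega(\chi_r-\vartheta)$. The field $\sigma'=\sigma_\Phi-T$ belongs to $\Sigma_0$. Extended by zero, it is divergence free in $\bR^n$ and has zero integral. Define $s\ge0$ by $\int|\sigma'|_1^2=Vs^2$. Then $c(\Phi)=V(c_0+s^2)$, and Plancherel's theorem gives
\begin{equation}\label{eq:four}
W-V\vartheta w=-\int g\,\sigma'\cdot\eps^*\,dx\le\int\gamma(k)\,|\hat g|\,|\hat\sigma'|_1\,dk\le\bar\gamma\int|\hat g|\,|\hat\sigma'|_1\,dk\le V\bar\gamma s\sqrt{\vartheta(1-\vartheta)} .
\end{equation}
Thus
\begin{equation}\label{eq:ratio}
\alpha_\infty(\Phi)\le\frac{\vartheta w+\bar\gamma s\sqrt{\vartheta(1-\vartheta)}}{c_0+s^2}.
\end{equation}
The maximum of the right side over $s\ge0$ is the fraction in~\eqref{eq:closed}. For $\vartheta>0$, it is reached only at a positive $s$.

Conversely, take a constant $z$ with $\theta_r=\vartheta=1-\theta_s$ and $m_s+m_r=T$. Choose $d=\sigma_r-\sigma_s$ with $-d\cdot\eps^*=\bar\gamma N(d)$ and $\vartheta(1-\vartheta)N(d)^2=s^2$. Then $m_r=\vartheta T+\vartheta(1-\vartheta)d$, and $\psi(z)=c_0+s^2$ by~\eqref{eq:psi2}. So $W(z)/\Psi(z)$ equals the right side of~\eqref{eq:ratio}, and Theorem~\ref{thm:obj} gives~\eqref{eq:closed}.

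Without voids the body is elastically homogeneous, so $\sigma_\Phi=T$, $c=Vc_0$ and $W=w\int\chi_r$. For a filtered design with density $\phi$, filter $F$ and exponent $p>1$, the same holds with $(F*\phi)^p$ in place of $\chi_r$. Since $\int(F*\phi)^p\le\int\phi\le\bar\theta V$, the stated bound follows.

Finally, suppose that $\Phi\in\mathcal D$ is optimal. Then $\vartheta>0$, $s>0$, and equality holds throughout~\eqref{eq:four}. The functions $g$ and $\sigma'$ are nonzero and compactly supported. Their Fourier transforms are therefore analytic and nonzero a.e. This forces $\gamma=\bar\gamma$ a.e., and hence everywhere by continuity.
\end{proof}

For an isotropic material in the plane, $\gamma(k)=\sqrt E\,|k^\perp\cdot\eps^*k^\perp|$ for unit $k$. No classical optimum then exists when $\eps^*$ is not a multiple of the identity. The passage to $\mathcal D^*$ in Theorem~\ref{thm:main} thus cannot be avoided.

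As an illustration, consider a bar in tension, $T=e_1\otimes e_1$, with $\eps^*=a(-e_1\otimes e_1+e_2\otimes e_2)$ and $a>0$. This is the form of spontaneous strain used for the lifting actuators of~\cite{ABB}. Then $c_0=1/E$, $w=a$ and $\bar\gamma^2=Ea^2$, so
\[
\alpha^*_\infty=\frac{Ea}{2}\Big(\bar\theta+\sqrt{\bar\theta}\Big),
\]
against $Ea\bar\theta$ without voids. Holes of vanishing volume raise the best blocking load by a factor of $1.5$ at $\bar\theta=0.25$, and of $5.5$ at $\bar\theta=0.01$. They do so by making the responsive material carry a larger stress than the structural one.

\section{Conclusions}\label{sec:con}

We have determined the limits of responsive structures with true voids, under one load and for moduli independent of the stimulus. The relaxed problem keeps equilibrium and drops compatibility. It has a solution for the blocking load and workpiece objectives with no filter, interpolation or residual stiffness. It is explicit for ordered materials when the total volume is unconstrained.

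Several questions remain. When $\theta_s+\theta_r<1$, we know $\psi$ only through its cell formula. A general objective with a stimulus-dependent modulus involves two stress fields that share the same holes, and our argument prescribes only one. The method also needs holes, so it does not relax the problem in which they are forbidden. In these last two settings, the filtered theorems of~\cite{ABB} are not replaced by ours. Finally, our nearly optimal designs have several length scales and slender parts, and linear elasticity ignores their buckling and contact. The values~\eqref{eq:max} are the exact limits of performance within the linear model, and can serve as benchmarks for simpler designs.

\begin{thebibliography}{99}
\bibitem{ABB} A.~Akerson, B.~Bourdin, and K.~Bhattacharya. Optimal design of responsive structures. \emph{Struct. Multidiscip. Optim.}, 65, 2022. Theorem numbers refer to arXiv:2107.08895.
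\bibitem{All} G.~Allaire. \emph{Shape Optimization by the Homogenization Method}. Springer, 2002.
\bibitem{ABFJ} G.~Allaire, E.~Bonnetier, G.~Francfort, and F.~Jouve. Shape optimization by the homogenization method. \emph{Numer. Math.}, 76, 1997.
\bibitem{AK} G.~Allaire and R.~V. Kohn. Optimal bounds on the effective behavior of a mixture of two well-ordered elastic materials. \emph{Quart. Appl. Math.}, 51, 1993.
\bibitem{AL} G.~Allaire and V.~Lods. Minimizers for a double-well problem with affine boundary conditions. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 129, 1999.
\bibitem{Ave} M.~Avellaneda. Optimal bounds and microgeometries for elastic two-phase composites. \emph{SIAM J. Appl. Math.}, 47, 1987.
\bibitem{Bog} P.~Bogdan. On fourteen problems in the theory of composites. arXiv:2611.29402, 2026.
\bibitem{Bou} B.~Bourdin. Filters in topology optimization. \emph{Int. J. Numer. Methods Eng.}, 50, 2001.
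\bibitem{FM} I.~Fonseca and S.~M\"uller. $\mathcal A$-quasiconvexity, lower semicontinuity, and Young measures. \emph{SIAM J. Math. Anal.}, 30, 1999.
\bibitem{Koh} R.~V. Kohn. The relaxation of a double-well energy. \emph{Contin. Mech. Thermodyn.}, 3, 1991.
\bibitem{KS} R.~V. Kohn and G.~Strang. Optimal design and relaxation of variational problems, I--III. \emph{Comm. Pure Appl. Math.}, 39, 1986.
\bibitem{MBH} G.~W. Milton, M.~Briane, and D.~Harutyunyan. On the possible effective elasticity tensors of 2-dimensional and 3-dimensional printed materials. \emph{Math. Mech. Complex Syst.}, 5, 2017. arXiv:1606.03305.
\bibitem{MC} G.~W. Milton and M.~Camar-Eddine. Near optimal pentamodes as a tool for guiding stress while minimizing compliance in 3d-printed materials: a complete solution to the weak $G$-closure problem for 3d-printed materials. \emph{J. Mech. Phys. Solids}, 114, 2018. arXiv:1712.02292.
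\bibitem{RF} H.~Rodrigues and P.~Fernandes. A material based model for topology optimization of thermoelastic structures. \emph{Int. J. Numer. Methods Eng.}, 38, 1995.
\bibitem{SBB} J.~Shabani, K.~Bhattacharya, and B.~Bourdin. Systematic design of compliant morphing structures: a phase-field approach. arXiv:2411.06289, 2024.
\bibitem{Sig} O.~Sigmund. Design of multiphysics actuators using topology optimization, Parts I and II. \emph{Comput. Methods Appl. Mech. Eng.}, 190, 2001.
\end{thebibliography}

\appendix

\section{A generic stress field is determined by its direction}\label{ap}

We prove Lemma~\ref{lem:rigid}. For $x\in\omega$ and $k\in\bR^n$, let $g(x,k)$ be the vector with components $g_j=k\cdot\partial_j\sigma(x)k$. If $\mu$ is a simple eigenvalue of $\sigma+T$ at $x$, with unit eigenvector $k$, then $\mu$ is smooth near $x$ and $\nabla\mu(x)=g(x,k)$.

\emph{Step 1: if $\nabla\sigma(x)\neq0$, the unit vectors $k$ with $g(x,k)\in\bR k$ form a null set.} Otherwise, the homogeneous polynomials $k_ig_j-k_jg_i$ vanish identically. Since $n\ge2$, it follows that $g_j=k_j\,(v\cdot k)$ for a fixed vector $v$. This means $\partial_j\sigma(x)=e_j\odot v$ for all $j$. But then
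\[
0=\dv\sigma(x)=\sum_j(e_j\odot v)e_j=\frac{n+1}{2}\,v ,
\]
so $\nabla\sigma(x)=0$, a contradiction.

\emph{Step 2: choice of $T$.} Lebesgue measure on $\bS$ is invariant under translations and under conjugation by rotations. By Step 1, for each $x$ and almost every $T_0\in\bS$:
\begin{quote}
the matrix $\sigma(x)+T_0$ has simple eigenvalues and, if $\nabla\sigma(x)\ne0$, each of its unit eigenvectors satisfies $g(x,k)\notin\bR k$.
\end{quote}
By Fubini's theorem, we can fix an arbitrarily small $T_0$ for which this holds at every $x$ outside a null set $G_0$. Let $G=G_0\cup\{\nabla\sigma=0\}$. The ordered eigenvalues $\mu_1,\dots,\mu_n$ of $\sigma+T_0$ are locally Lipschitz, and $\nabla\mu_j=0$ a.e.\ on $G$. The coarea formula gives
\[
\int_\bR\mathcal H^{n-1}\big(G\cap\{\mu_j=s\}\big)\,ds=\int_G|\nabla\mu_j|\,dx=0 .
\]
We can thus choose an arbitrarily small $s$ such that, for every $j$, the set $\{\mu_j=s\}$ is Lebesgue null and $\mathcal H^{n-1}(G\cap\{\mu_j=s\})=0$. Put $T=T_0-sI$ and $\tilde\sigma=\sigma+T$. The set $\Gamma=\{\det\tilde\sigma=0\}$ is null, which is the first assertion.

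Call $x\in\Gamma$ \emph{transversal} if the kernel of $\tilde\sigma(x)$ is spanned by one unit vector $k$ and $g(x,k)\notin\bR k$. This condition is open in $\Gamma$. The set $B$ of the remaining points of $\Gamma$ is therefore closed in $\omega$. It is contained in $G\cap\Gamma$, so $\mathcal H^{n-1}(B)=0$. A relatively closed set of zero $\mathcal H^{n-1}$ measure does not disconnect a connected open set, so $\omega\setminus B$ is connected.

\emph{Step 3: conclusion.} Let $\tau=\lambda\tilde\sigma\in L^2(\omega;\bS)$ be divergence free. On $\omega\setminus\Gamma$ we have $\lambda\in L^2_{loc}$ and $\tilde\sigma\nabla\lambda=\dv\tau=0$ in the sense of distributions. Since $\tilde\sigma^{-1}$ is smooth there, $\lambda$ is locally constant on $\omega\setminus\Gamma$.

Near a transversal point, $\Gamma$ is the zero set of a simple eigenvalue with gradient $g\neq0$. It is thus a smooth hypersurface with normal $g$, and $\tilde\sigma g\ne0$ because $g\notin\bR k$. The function $\lambda$ takes constant values $\lambda_+$ and $\lambda_-$ on its two sides. Continuity of the traction gives $(\lambda_+-\lambda_-)\tilde\sigma g=0$, so $\lambda_+=\lambda_-$. Hence $\lambda$ agrees a.e.\ with a locally constant function on the connected set $\omega\setminus B$, and is constant. \qed

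\end{document}
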